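\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Rd}{R_{\rm d}}
\newcommand{\rD}{\rho_{\mathbb D}}

\begin{document}

\begin{frontmatter}
\title{A short convergence analysis of the fixed-point iteration and its acceleration for discrete-time algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the discrete-time algebraic Riccati equation $X=H+A^\ast X(I+GX)^{-1}A$ with $G,H\geq0$ and $H\neq0$, and suppose that the associated Riccati inequality has a positive semidefinite solution. A theorem of Chiang states that the fixed-point iteration started at $H$ converges R-linearly to the minimal positive semidefinite solution. Its bound on the rate involves only the closed-loop eigenvalues in the open unit disk, even if other eigenvalues lie on or outside the unit circle. We derive this theorem from one two-sided matrix inequality and Gelfand's formula. No canonical form, reduced equation, stability theorem or local convergence theorem is needed. Under the same assumptions the argument gives the exact rate, and a direct computation then gives the R-superlinear convergence of the accelerated iteration.
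\end{abstract}
\end{frontmatter}

\section{Introduction}

The discrete-time algebraic Riccati equation (DARE) is the basic equation of linear-quadratic control and filtering in discrete time; see \cite{LR} for its theory and \cite{Poloni} for iterative methods. We study it in the form
\begin{equation}\label{dare}
X=\Rd(X):=H+A^\ast X(I+GX)^{-1}A,
\end{equation}
where $A,G,H\in\mathbb C^{n\times n}$, and $G$ and $H$ are positive semidefinite throughout. The closed-loop matrix at $X$ is $T_X:=(I+GX)^{-1}A$.

The most direct method for \eqref{dare} is the fixed-point iteration $X_{k+1}=\Rd(X_k)$ with $X_1=H$. The structure-preserving doubling algorithm (SDA), which goes back to Anderson \cite{Anderson}, reaches $X_{2^k}$ in $k$ steps. The accelerated fixed-point iteration (AFPI) of Lin and Chiang \cite{LC18,LC20} reaches $X_{r^k}$ in $k$ steps, for any chosen integer $r\geq2$. The usual rate estimates require all eigenvalues of the limiting closed-loop matrix to lie in the open unit disk $\mathbb D$. Chiang \cite[Theorem~3.2]{Chiang} removed this requirement. He showed that if $H\neq0$ and some $X\geq0$ satisfies $X\geq\Rd(X)$, then $X_k$ tends to the minimal positive semidefinite solution $X_\star$, and
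\[
\limsup_{k\to\infty}\|X_k-X_\star\|^{1/k}\leq\max\{|\lambda|^2:\lambda\in\sigma(T_{X_\star})\cap\mathbb D\}<1 .
\]
From this he deduced that AFPI converges with order $r$ \cite[Theorem~4.1]{Chiang}. The first result is quoted, for initial matrices between $0$ and $H$, in \cite[Theorem~3.1]{CF}.

The proof in \cite{Chiang} brings $T_{X_\star}$ to Jordan form and analyzes a Stein inequality on a Jordan block entry by entry. It then splits \eqref{dare} into three smaller DAREs and applies a rate estimate from \cite{LC18} to the stable one. Classical tools suggest a second route: factor out the unobservable subspace of $(H,A)$, show that the minimal solution of the reduced equation is stabilizing (cf.\ \cite{LR}), and apply Ostrowski's local convergence theorem \cite{OR} to the reduced iteration. Both routes first construct a stable problem and then call on a separate result for that problem.

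The contribution of this paper is a proof that needs neither step. With $T=T_{X_\star}$, we show that
\[
(T^\ast)^kX_\star T^k\ \leq\ X_\star-X_k\ \leq\ c_k\,(T^\ast)^kX_\star T^k,\qquad c_k^{1/k}\to1 .
\]
The error tends to zero by monotonicity. The left inequality therefore forces $(T^\ast)^kX_\star T^k\to0$, so only eigenvalues in $\mathbb D$ contribute to this matrix. The right inequality passes its rate of decay back to the error.

Several ingredients are known. The identities \eqref{id1}--\eqref{id2} and the bound \eqref{K} below are standard. They are used to prove monotonicity by Del Moral and Horton \cite[Lemmas~2.1, 2.2 and~2.4]{DH}, who also express the error through powers of $T$ for controllable and observable systems. The left inequality above is the usual comparison of dynamic programming; see Lee \cite[Theorem~1]{Lee} for a version in which the closed loop is stable. For $G=0$ the two inequalities reduce to the error formula of Smith's method \cite[Section~2.2]{Poloni}. What we add is the matching upper bound with a scalar factor, and the use of the lower bound in place of a stability analysis.

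Section~2 proves the basic inequality, and Section~3 the main theorem. Section~4 treats AFPI and gives an example, and Section~5 concludes.

We write $\mathbb N_n$ for the set of $n\times n$ Hermitian positive semidefinite matrices, and $M\geq N$ if $M-N\in\mathbb N_n$. The spectrum and spectral radius of $M$ are $\sigma(M)$ and $\rho(M)$. Following \cite{CF}, we put $\rD(M):=\max\{|\lambda|:\lambda\in\sigma(M)\cap\mathbb D\}$ when this set is nonempty. The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norm it induces.

\section{Preliminaries}

We measure the speed of convergence as in \cite{Chiang,OR}. The upper limits below do not depend on the choice of norm.

\begin{Definition}
A sequence $\{X_k\}$ converges to $X_\star$ \emph{R-linearly} if $\limsup_k\|X_k-X_\star\|^{1/k}<1$. For an integer $r\geq2$, it converges \emph{R-superlinearly with order at least $r$} if $\limsup_k\|X_k-X_\star\|^{1/r^k}<1$.
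\end{Definition}

Apart from matrix algebra, we use three textbook facts. A nondecreasing sequence in $\mathbb N_n$ that is bounded above converges. If $0\leq M\leq N$, then $\|M\|\leq\|N\|$. Every linear operator $S$ on a nonzero finite-dimensional complex normed space satisfies Gelfand's formula $\|S^k\|^{1/k}\to\rho(S)$.

For $Y\in\mathbb N_n$ we have $\det(I+GY)=\det(I+G^{1/2}YG^{1/2})>0$. Hence $\Rd$ is defined and continuous on $\mathbb N_n$. Moreover,
\begin{equation}\label{K}
K_Y:=(I+GY)^{-1}G=G^{1/2}(I+G^{1/2}YG^{1/2})^{-1}G^{1/2},\quad\text{so}\quad 0\leq K_Y\leq G .
\end{equation}

\begin{Lemma}\label{key}
Let $X,Y\in\mathbb N_n$ and $E=X-Y$. Then
\begin{align}
\Rd(X)-\Rd(Y)&=T_X^\ast E\,T_Y,\label{id1}\\
T_Y&=(I+K_YE)\,T_X.\label{id2}
\end{align}
If $E\geq0$, then
\begin{equation}\label{step}
T_X^\ast E\,T_X\ \leq\ \Rd(X)-\Rd(Y)\ \leq\ (1+\|G\|\,\|E\|)\,T_X^\ast E\,T_X .
\end{equation}
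In particular, $\Rd$ is order preserving on $\mathbb N_n$, and $\Rd(X)\geq\Rd(0)=H\geq0$.
\end{Lemma}

\begin{proof}
Since $X(I+GX)^{-1}=(I+XG)^{-1}X$ and $X(I+GY)-(I+XG)Y=E$,
\[
X(I+GX)^{-1}-Y(I+GY)^{-1}=(I+XG)^{-1}E\,(I+GY)^{-1}.
\]
This gives \eqref{id1}. Identity \eqref{id2} follows from $(I+GY)^{-1}(I+GX)=I+K_YE$. Together they yield
\[
\Rd(X)-\Rd(Y)=T_X^\ast(E+EK_YE)\,T_X .
\]
If $E\geq0$, then $0\leq EK_YE\leq\|G\|E^2\leq\|G\|\,\|E\|\,E$ by \eqref{K}, which proves \eqref{step}.
\end{proof}

\section{Main results on the DARE}

We first recall why the iteration converges, and then estimate its speed. Let
\[
\mathbb R_{\geq}:=\{X\in\mathbb N_n: X\geq\Rd(X)\}.
\]
It is convenient to start one step before $X_1=H$:
\begin{equation}\label{fpi}
X_0=0,\qquad X_{k+1}=\Rd(X_k)\quad(k\geq0).
\end{equation}

\subsection{The minimal solution}

The following monotonicity argument is classical.

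\begin{Lemma}\label{min}
If $\mathbb R_{\geq}\neq\emptyset$, then the sequence \eqref{fpi} increases to a solution $X_\star\in\mathbb N_n$ of \eqref{dare}, and $X_\star\leq Z$ for all $Z\in\mathbb R_{\geq}$. In particular, $X_\star$ is the minimal positive semidefinite solution.
\end{Lemma}

\begin{proof}
Let $Z\in\mathbb R_{\geq}$. We have $X_0\leq X_1$ and $X_0\leq Z$. As $\Rd$ preserves order and $\Rd(Z)\leq Z$, induction gives $X_k\leq X_{k+1}$ and $X_k\leq Z$ for all $k$. So $X_k$ has a limit $X_\star\leq Z$, which solves \eqref{dare} by continuity.
\end{proof}

\subsection{Convergence rate of the fixed-point iteration}

We now prove the main theorem of \cite{Chiang}.

\begin{Theorem}[{\cite[Theorem~3.2]{Chiang}}]\label{main}
Let $\mathbb R_{\geq}\neq\emptyset$ and $H\neq0$, and let $X_\star$ be the minimal positive semidefinite solution of \eqref{dare}. Then $T_{X_\star}$ has an eigenvalue in $\mathbb D$, and the iterates \eqref{fpi} converge R-linearly to $X_\star$, with
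\begin{equation}\label{rate}
\limsup_{k\to\infty}\|X_k-X_\star\|^{1/k}\leq\rD(T_{X_\star})^2<1 .
\end{equation}
\end{Theorem}

\begin{proof}
Put $T=T_{X_\star}$ and $E_k=X_\star-X_k$. By Lemma~\ref{min}, $E_k\geq0$ and $E_k\to0$. Inequality \eqref{step} with $X=X_\star$ and $Y=X_k$ reads
\[
T^\ast E_kT\leq E_{k+1}\leq(1+\|G\|\,\|E_k\|)\,T^\ast E_kT .
\]
Since $E_0=X_\star$, induction gives
\begin{equation}\label{sandwich}
(T^\ast)^kX_\star T^k\leq E_k\leq c_k\,(T^\ast)^kX_\star T^k,\qquad c_k:=\prod_{j=0}^{k-1}(1+\|G\|\,\|E_j\|).
\end{equation}
The factors of this product tend to $1$, so their geometric mean $c_k^{1/k}$ tends to $1$. Taking norms in \eqref{sandwich} and writing $C=X_\star^{1/2}$, we get
\begin{equation}\label{norms}
\|(T^\ast)^kC\|^2\leq\|E_k\|\leq c_k\,\|(T^\ast)^kC\|^2 .
\end{equation}

By the left inequality, the range of $C$ lies in the $T^\ast$-invariant subspace
\[
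\mathcal V:=\{v\in\mathbb C^n:(T^\ast)^kv\to0\}.
\]
This subspace is nonzero because $X_\star\geq H\neq0$. Let $S$ be the restriction of $T^\ast$ to $\mathcal V$. If $Sv=\mu v$ with $0\neq v\in\mathcal V$, then $\mu^kv\to0$, so $\bar\mu\in\sigma(T)\cap\mathbb D$. Hence $\sigma(T)\cap\mathbb D\neq\emptyset$ and $\rho(S)\leq\rD(T)<1$.

The right inequality in \eqref{norms} now gives $\|E_k\|\leq c_k\|C\|^2\|S^k\|^2$. Taking $k$th roots and applying Gelfand's formula to $S$ proves \eqref{rate}.
\end{proof}

If $H=0$, then $X_k=X_\star=0$ for all $k$ and $T_{X_\star}=A$, so there is no error to estimate.

The estimate \eqref{sandwich} contains more than \eqref{rate}. The following refinements are not needed for Theorem~\ref{acc}.

\begin{Corollary}\label{exact}
Let $\mathbb R_{\geq}\neq\emptyset$ and $H\neq0$, and put $T=T_{X_\star}$.
\begin{enumerate}
\item[\rm(a)] There is a constant $c$ such that $(T^\ast)^kX_\star T^k\leq X_\star-X_k\leq c\,(T^\ast)^kX_\star T^k$ for all $k\geq0$.
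\item[\rm(b)] The range $\mathcal W$ of $X_\star$ is $T^\ast$-invariant, and
\[
\lim_{k\to\infty}\|X_k-X_\star\|^{1/k}=\rho(T^\ast|_{\mathcal W})^2 .
\]
\item[\rm(c)] The bound \eqref{rate} holds for every sequence $Z_{k+1}=\Rd(Z_k)$ with $0\leq Z_0\leq X_\star$, in particular when $0\leq Z_0\leq H$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) By \eqref{rate}, $\sum_j\|E_j\|<\infty$. Thus $c_k\leq c:=\exp(\|G\|\sum_j\|E_j\|)$.

(b) From $T^\ast X_\star T\leq E_1\leq X_\star$ we see that $T$ maps $\ker X_\star$ into itself. So $T^\ast$ maps $\mathcal W=(\ker X_\star)^\perp$ into itself. The matrix $C$ vanishes on $\mathcal W^\perp$ and maps $\mathcal W$ onto $\mathcal W$. If $\gamma$ is its least positive eigenvalue, it follows that
\[
\gamma\,\|(T^\ast|_{\mathcal W})^k\|\leq\|(T^\ast)^kC\|\leq\|C\|\,\|(T^\ast|_{\mathcal W})^k\| .
\]
Now use \eqref{norms} and Gelfand's formula.

(c) Since $\Rd$ preserves order, $X_k\leq Z_k\leq X_\star$ for all $k$.
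\end{proof}

\section{The accelerated iteration and an example}

To pass from Theorem~\ref{main} to AFPI, we only need to know that AFPI computes the subsequence $X_{r^k}$. This is known \cite{Anderson,LC18,LC20}, and the composition law behind it is a form of Redheffer's star product \cite{Redheffer}. We derive it from Lemma~\ref{key} to keep the paper self-contained.

\subsection{Acceleration of the fixed-point iteration}

Let $\mathbb K_n:=\mathbb C^{n\times n}\times\mathbb N_n\times\mathbb N_n$. For any triple $\mathbb Y=(A,G,H)\in\mathbb K_n$, let $R_{\mathbb Y}$ be the map in \eqref{dare} with these coefficients. For a second triple $\mathbb Y'=(A',G',H')\in\mathbb K_n$, put $\Delta=(I+GH')^{-1}$ and
\[
F(\mathbb Y,\mathbb Y'):=\bigl(A'\Delta A,\ \ G'+A'\Delta G{A'}^\ast,\ \ H+A^\ast H'\Delta A\bigr).
\]

\begin{Lemma}\label{comp}
For $\mathbb Y,\mathbb Y'\in\mathbb K_n$ we have $F(\mathbb Y,\mathbb Y')\in\mathbb K_n$ and $R_{F(\mathbb Y,\mathbb Y')}=R_{\mathbb Y}\circ R_{\mathbb Y'}$ on $\mathbb N_n$.
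\end{Lemma}

\begin{proof}
All closed-loop matrices below, and $K:=K_{H'}$, are formed with the coefficients of $\mathbb Y$. The components of $F(\mathbb Y,\mathbb Y')$ are then
\[
A''=A'T_{H'},\qquad G''=G'+A'K{A'}^\ast\geq0,\qquad H''=R_{\mathbb Y}(H')\geq0 .
\]
Fix $X\in\mathbb N_n$ and write $R_{\mathbb Y'}(X)=H'+E$, where $E={A'}^\ast X(I+G'X)^{-1}A'\geq0$. The matrix $I+KE=\Delta(I+G(H'+E))$ is nonsingular. Identity \eqref{id1} for the pair $(H',H'+E)$ and identity \eqref{id2} for the pair $(H'+E,H')$ give
\begin{equation}\label{shift}
R_{\mathbb Y}(H'+E)=H''+T_{H'}^\ast E\,T_{H'+E}=H''+T_{H'}^\ast E(I+KE)^{-1}T_{H'} .
\end{equation}
By the definitions of $E$ and $G''$, we have $A'(I+KE)=(I+G''X)(I+G'X)^{-1}A'$, that is,
\[
(I+G'X)^{-1}A'(I+KE)^{-1}=(I+G''X)^{-1}A' .
\]
Multiplying on the left by ${A'}^\ast X$ gives $E(I+KE)^{-1}={A'}^\ast X(I+G''X)^{-1}A'$. So the right side of \eqref{shift} equals $H''+{A''}^\ast X(I+G''X)^{-1}A''$.
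\end{proof}

\begin{Algorithm}[AFPI; SDA when $r=2$]\label{afpi}
Fix an integer $r\geq2$, and let $\widehat{\mathbb X}_0=(A,G,H)$ be the coefficients of \eqref{dare}. For $k=0,1,\ldots$:
\begin{enumerate}
\item Set $\mathbb X_k^{(1)}=\widehat{\mathbb X}_k$.
\item For $\ell=1,\ldots,r-1$, compute $\mathbb X_k^{(\ell+1)}=F(\widehat{\mathbb X}_k,\mathbb X_k^{(\ell)})$.
\item Set $\widehat{\mathbb X}_{k+1}=\mathbb X_k^{(r)}$.
\end{enumerate}
The approximation after $k$ steps is the third component $\widehat H_k$ of $\widehat{\mathbb X}_k$.
\end{Algorithm}

\begin{Theorem}[{\cite[Theorem~4.1]{Chiang}}]\label{acc}
Let $\mathbb R_{\geq}\neq\emptyset$ and $H\neq0$. Then Algorithm~\ref{afpi} is well defined, and $\widehat H_k$ converges to $X_\star$ R-superlinearly with order at least $r$. More precisely,
\[
\limsup_{k\to\infty}\|\widehat H_k-X_\star\|^{1/r^k}\leq\rD(T_{X_\star})^2<1 .
\]
\end{Theorem}

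\begin{proof}
By Lemma~\ref{comp}, all the triples lie in $\mathbb K_n$, and $R_{\widehat{\mathbb X}_{k+1}}$ is the $r$-fold iterate of $R_{\widehat{\mathbb X}_k}$. Hence $R_{\widehat{\mathbb X}_k}$ is the $r^k$-fold iterate of $\Rd$. Evaluating at $0$ gives $\widehat H_k=X_{r^k}$, and the claim is \eqref{rate} along this subsequence.
\end{proof}

\begin{Remark}\label{index}
Our numbering agrees with the relation $\widehat H_k=X_{r^k}$ used in the proof of \cite[Theorem~4.1]{Chiang}. The algorithm as printed there gives the initial triple the index $1$. With that numbering the exponent $1/r^k$ must be read as $1/r^{k-1}$. The order of convergence is the same.
\end{Remark}

\subsection{An example}

\begin{example}
Let $A=\operatorname{diag}(a,b)$, $G=\operatorname{diag}(0,1)$ and $H=\operatorname{diag}(1,0)$, where $0<a<1$ and $b\geq0$. Then
\[
X_k=\operatorname{diag}\Bigl(\frac{1-a^{2k}}{1-a^2},\,0\Bigr),\qquad T_{X_\star}=A,\qquad\|X_k-X_\star\|=\frac{a^{2k}}{1-a^2}.
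\]
The rate is $a^2$ for every $b$, as Corollary~\ref{exact}(b) predicts. For $b\geq1$ we have $\rho(T_{X_\star})=b\geq1$, and the bound \eqref{rate} is attained. For $a<b<1$ that bound equals $b^2$ and is not attained. Finally, $\|X_{r^{k-1}}-X_\star\|^{1/r^k}\to a^{2/r}>a^2$, so the case $b\geq1$ shows that the adjustment in Remark~\ref{index} is necessary.
\end{example}

\section{Concluding remarks}

For $G,H\geq0$ with $H\neq0$ and $\mathbb R_{\geq}\neq\emptyset$, the single inequality \eqref{step} gives the monotonicity of $\Rd$, the existence of $X_\star$ and the exact rate of the fixed-point iteration. Closed-loop eigenvalues on or outside the unit circle need no separate treatment, whatever their Jordan structure, because the lower bound in \eqref{sandwich} shows that they do not contribute to $(T^\ast)^kX_\star T^k$. The results for SDA and AFPI follow by passing to a subsequence.

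\begin{thebibliography}{99}

\bibitem{Anderson}
B.~D.~O. Anderson, Second-order convergent algorithms for the steady-state Riccati equation, Internat. J. Control 28 (1978) 295--306.

\bibitem{Chiang}
C.-Y. Chiang, The convergence analysis of an accelerated iteration for solving algebraic Riccati equations, arXiv:2110.11706 (2021).

\bibitem{CF}
C.-Y. Chiang, H.-Y. Fan, An efficient iteration for the extremal solutions of discrete-time algebraic Riccati equations, arXiv:2111.08923 (2021).

\bibitem{DH}
P. Del Moral, E. Horton, A note on Riccati matrix difference equations, arXiv:2107.12918 (2021).

\bibitem{LR}
P. Lancaster, L. Rodman, Algebraic Riccati Equations, Oxford University Press, 1995.

\bibitem{Lee}
D. Lee, Convergence of dynamic programming on the semidefinite cone, arXiv:2106.09391 (2021).

\bibitem{LC18}
M.~M. Lin, C.-Y. Chiang, An accelerated technique for solving one type of discrete-time algebraic Riccati equations, J. Comput. Appl. Math. 338 (2018) 91--110.

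\bibitem{LC20}
M.~M. Lin, C.-Y. Chiang, On the semigroup property for some structured iterations, J. Comput. Appl. Math. 374 (2020) 112768.

\bibitem{OR}
J.~M. Ortega, W.~C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

\bibitem{Poloni}
F. Poloni, Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction, arXiv:2005.08903 (2020).

\bibitem{Redheffer}
R.~M. Redheffer, On a certain linear fractional transformation, J. Math. and Phys. 39 (1960) 269--286.

\end{thebibliography}

\end{document}
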